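# On the Worst-Case Budget for Tuning Stochastic Parameters with a Given Cutoff Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the budget needed, in the worst case over problem classes, to approach the best setting of continuous parameters such as mutation rates. We consider a constant number $d$ of *stochastic parameters*, which act only through random draws from exponential families with bounded information per iteration. For every problem class, bounded performance metric and cutoff time $\kappa$, a configurator that reads $d$ totals of these draws finds an $\varepsilon$-optimal configuration with probability $1-\delta$ within

$$O\big(\kappa^{1+d/2}\,\varepsilon^{-2}\log(1/\delta)\big)$$

iterations of the target algorithm.

We prove a matching lower bound for the (1+1) EA with $d$ mutation rates of order $1/n$, which for $d=1$ is the standard algorithm. It holds on unimodal functions under the best-fitness metric, for cutoff times from a large multiple of $n$ up to $2^{n^{1/11}}$, for $2^{-n^{1/11}}\le\varepsilon\le 1/100$ and for $\delta\le 1/4$. It covers every configurator that accesses instances through runs, even one that caps or copies runs or changes their rates online.

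On a single instance the cutoff time need not be supplied. If the best configuration and restart time give expected optimisation time $T^*$, then for constant $\varepsilon$ a pair within a factor $1+\varepsilon$ is found with budget $O((T^*)^{1+d/2}\log(1/\delta))$. This dependence on $T^*$ is optimal.

**Keywords:** Algorithm configuration, Cutoff time, Tuning budget, Runtime analysis

## 1 Introduction

Randomised search heuristics are steered by numbers such as the mutation rate, the crossover probability or the temperature. Configurators like ParamILS [9] and irace [17] choose these numbers by trial. They run the heuristic with many settings, stop each run at a *cutoff time*, and return a setting once the *tuning budget* is spent. The user has to decide on both the cutoff time and the budget.

Hall, Oliveto and Sudholt [5] singled out three questions about this process. How close to optimal is the returned configuration? What budget is needed? How long should each run be? They answered them for a hillclimbing configurator that tunes randomised local search on two benchmark classes. They later treated the mutation rate of the (1+1) EA on Ridge and LeadingOnes, over a fixed grid of rates [6], and gave a faster configurator for approximately unimodal parameter landscapes [7]. Experiments suggest that such landscapes are common [21]. All these guarantees require knowledge of the problem or of its landscape.

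Other work dispenses with such knowledge by weakening the goal. Structured Procrastination and its successors [14, 26, 4] compete with a finite list of configurations, or with the best one that remains once a top fraction has been excluded. Learning theory bounds the number of training instances under structural or Lipschitz conditions [1, 16].

Closest to our work, Blum, Dan and Seddighin [2] study simulated annealing with $\kappa$ steps. They show that temperatures can be discretised at relative spacing $\kappa^{-1/2}$, up to logarithmic factors, and that this is necessary on a purpose-built search graph. Their general bounds count training instances, and their bounds on tuning time assume a stylised model of the landscape.

We address the three questions without restricting the problem class. We assume only that the parameters are *stochastic*: they affect a run through the distributions of random choices, as made precise in Section 2.2. There are $d$ of them, for a constant $d$.

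First, we give a configurator, ParamMix, that comes within $\varepsilon$ of the *global* optimum with probability $1-\delta$. It uses $O(\kappa^{d/2}\varepsilon^{-2}\log(1/\delta))$ runs with cutoff time $\kappa$, for any bounded metric. Besides the result of a run it reads one total per parameter, such as the number of bits flipped. For constant $\varepsilon$ these totals are not needed.

Second, we show that this budget is optimal in $\kappa$, $\varepsilon$ and $\delta$ simultaneously, in the ranges given in the abstract and under the best-fitness metric. In particular, tuning the mutation rate of the standard (1+1) EA within $[1/n,2/n]$ to small constant accuracy costs $\Theta(\kappa^{3/2})$ fitness evaluations in the worst case. The hard functions are artificial but unimodal. Adaptive capping, surrogate models, online parameter control and the copying of promising runs cannot improve the bound.

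Third, on a single instance the configurator can choose the cutoff time itself. For constant accuracy and confidence, it finds a near-optimal configuration and restart time with budget $O((T^*)^{1+d/2})$, where $T^*$ is the best achievable expected optimisation time. This is also optimal.

The upper bounds combine an elementary mixture inequality with known tools. These are multiple importance sampling [25], which has been used for policy search [20], and median elimination [3]. The grid spacing $\kappa^{-1/2}$ is familiar from [2] and from minimum description length coding [23].

Most of the work lies in the lower bound. We construct a fitness function that makes the (1+1) EA execute a program. The program measures the algorithm's own mutation rate to precision $O(\kappa^{-1/2})$, the statistical limit for $\kappa$ iterations. Functions that favour chosen mutation rates are known [10, 13], including some based on a race between two parts of the bit string [22]. Their analyses separate rates that differ by at least a constant factor. We also draw on long paths [8, 24] and on the idea of encoding computations in local search [11].

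Section 2 introduces the setting. Section 3 proves the upper bounds and Section 4 the lower bounds. One technical proof is deferred to the appendix.

## 2 Preliminaries

### 2.1 The Algorithm Configuration Problem

A target algorithm has a configuration space $\Theta$, and instances come from an unknown distribution. A *metric* assigns a utility in $[0,1]$ to an instance and the first $\kappa$ iterations of a run on it. Initialisation counts as the first iteration. After scaling, the two metrics of [5] are:

1. **Best fitness:** the largest fitness seen, for functions with values in $[0,1]$.
2. **Penalised runtime:** $1-T/(p\kappa)$ if the optimisation time $T$ is at most $\kappa$, and $0$ otherwise. Here $p\ge1$ is the penalty constant.

Let $u(\theta)$ be the expected utility of configuration $\theta$ on a random instance. We call $\theta$ *$\varepsilon$-optimal* if $u(\theta)\ge\sup_{\theta'}u(\theta')-\varepsilon$. The budget $\mathcal B$ is the total number of iterations of the target algorithm. The configurator's own computations are not charged.

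### 2.2 The Target Algorithms

We write KL for the Kullback–Leibler divergence and $\mathrm{kl}(p,p')$ for its value on two Bernoulli distributions.

**Definition.** A target algorithm has $d$ *stochastic parameters* if, after rescaling $\Theta$ to $[0,1]^d$, the following hold.

- In iteration $t$ it makes independent draws $\omega_{t,i}\sim P_{i,\theta_i}$ for $i=1,\dots,d$.
- The run up to iteration $t$ is determined by the instance, the draws so far, and further randomness that does not depend on $\theta$.
- $P_{i,x}$ has density $\exp(\eta_i(x)s_i(\omega)-\psi_i(x))$ with respect to a measure independent of $x$. The functions $\eta_i,\psi_i$ are continuous and $\eta_i$ is monotone.
- $\mathrm{KL}(P_{i,x}\,\|\,P_{i,y})\le L(x-y)^2$ for all $x,y$.

The configurator knows these families. We treat $d$ and $L$ as constants. The *totals* of a run are $S_i=\sum_{t\le\kappa}s_i(\omega_{t,i})$. Draws that a run does not need, including those after it finishes, are made and discarded.

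We have $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. So the definition covers the bias of a coin that is tossed a bounded number of times per iteration, when the bias lies in a fixed closed subinterval of $(0,1)$. Crossover probabilities and the noise parameter of WalkSAT are examples.

It also covers a Metropolis temperature $x$ in a fixed compact interval of positive numbers. The algorithm draws an exponential variable with mean $x$ and accepts any loss up to that value. The divergence between temperatures $x$ and $y$ is at most $(x-y)^2/(xy)$.

For the lower bounds, fix constants $0<a<b$ and split the $n$ bit positions into $d$ groups of size at least $\lfloor n/d\rfloor$. For $\chi\in[a,b]^d$, the (1+1) EA$_\chi$ starts from a uniformly random string. In each iteration it flips every bit of group $g$ independently with probability $p_g=\chi_g/n$, and keeps the offspring unless it is worse. The bound on kl shows that its parameters are stochastic with $L=2b^2/a$ for $n\ge2b$. The total $S_g$ is the number of flips in group $g$.

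### 2.3 The Configurators

Our lower bounds allow a configurator to do the following, adaptively and in any order:

- draw a fresh instance;
- start a run on an instance it has drawn;
- copy a run, at no cost and on the same instance;
- advance a run by one iteration, using any $\chi\in[a,b]^d$.

It sees every evaluated search point and its fitness, and has no other access to the instances. We assume that it halts almost surely. Our upper bounds use only independent runs with fixed parameters.

### 2.4 A General Result for Stochastic Parameters

Let $p_\theta$ be the joint density of the draws of $\kappa$ iterations. A *cell* is an axis-parallel cube in $[0,1]^d$. Every configuration in a small cell is dominated by a mixture of the corners.

**Lemma 1.** *Let $\theta$ lie in a cell of side $h$. There is a probability vector $(\lambda_c)$ on the corners $c$ of the cell such that, pointwise,*

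$$p_\theta\le e^{dL\kappa h^2}\sum_c\lambda_c\,p_c .$$

*The same inequality therefore holds for the expectations of any non-negative function of the instance and the first $\kappa$ iterations.*

*Proof.* Let $d=1$ and let the cell be $[x,y]$. Choose $\lambda\in[0,1]$ with $\eta(\theta)=(1-\lambda)\eta(x)+\lambda\eta(y)$. In

$$\ln p_\theta-(1-\lambda)\ln p_x-\lambda\ln p_y$$

all terms involving the draws cancel. The expression is thus constant and equals its expectation under $p_\theta$, which is

$$\kappa\big((1-\lambda)\,\mathrm{KL}(P_\theta\|P_x)+\lambda\,\mathrm{KL}(P_\theta\|P_y)\big)\le L\kappa h^2 .$$

By the weighted AM–GM inequality, $p_\theta\le e^{L\kappa h^2}((1-\lambda)p_x+\lambda p_y)$. For general $d$, multiply these bounds over the coordinates. ∎

## 3 ParamMix for Arbitrary Problem Classes

### 3.1 Analysis of a Single Cell

We first show that a whole cell can be evaluated for the price of one configuration, up to a constant factor. Let $\Gamma$ be a cell with $dL\kappa h^2\le1$, and let $\bar p=2^{-d}\sum_c p_c$ be the average over its corners.

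To *sample* $\Gamma$, choose a corner uniformly, run it on a fresh instance, and record the utility $y$ and the totals $S$. For $\theta\in\Gamma$, let $\hat u(\theta)$ be the average of $y\,p_\theta/\bar p$ over the samples. The densities depend on the draws only through $S$.

**Lemma 2.** *Let $\alpha,\gamma\in(0,1/2]$. After $O(\alpha^{-2}\log(1/\gamma))$ samples, with probability at least $1-\gamma$ we have $|\hat u(\theta)-u(\theta)|\le\alpha$ for all $\theta\in\Gamma$.*

*Proof.* The variable $y\,p_\theta/\bar p$ has mean $u(\theta)$. By Lemma 1 it lies in $[0,e2^d]$.

We use the uniform convergence theorem of [15]. For a class of $[0,1]$-valued functions of pseudo-dimension $v$, it states that $O(\alpha^{-2}(v+\log(1/\gamma)))$ independent samples make all empirical means $\alpha$-accurate with probability at least $1-\gamma$. It remains to bound $v$ for the functions $(y,S)\mapsto y\,p_\theta/\bar p$.

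In a shattered set, each point $(y,S)$ with threshold $r$ has $y>0$ and $r>0$. Otherwise the truth of $y\,p_\theta/\bar p>r$ would not depend on $\theta$. The inequality is then equivalent to

$$\sum_i\big(\eta_i(\theta_i)S_i-\kappa\psi_i(\theta_i)\big)>\ln(r\bar p/y).$$

This says that $(S,\ln(r\bar p/y))\in\mathbb R^{d+1}$ lies in a half-space determined by $\theta$. Half-spaces in $\mathbb R^{d+1}$ have VC dimension $d+2$, so $v\le d+2$. ∎

### 3.2 ParamMix Performance Analysis

We select a cell by median elimination [3]. We repeat its short analysis because our estimates are not sample means.

**Lemma 3.** *Suppose each of $N$ items has a value that can be estimated afresh to within $\alpha$, with failure probability $\gamma$, at cost $O(\alpha^{-2}\log(1/\gamma))$. For $\varepsilon,\delta\in(0,1/2]$, an item within $\varepsilon$ of the best can be found with probability at least $1-\delta$ at cost $O(N\varepsilon^{-2}\log(1/\delta))$.*

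*Proof.* In round $i\ge1$, estimate all surviving items with $\alpha_i=(3/4)^i\varepsilon/6$ and $\gamma_i=2^{-i}\delta/3$. Keep the better half, rounded up, and stop when one item remains.

By Markov's inequality, with probability at least $1-3\gamma_i$ the best survivor is estimated accurately and fewer than half of the estimates are inaccurate. Then either the best survivor is kept, or some accurately estimated item with an estimate at least as large is kept. So the best surviving value drops by at most $2\alpha_i$.

These losses sum to at most $\varepsilon$, and the failure probabilities to at most $\delta$. The cost is

$$O\Big(\sum_{i\ge1}N2^{-i}(16/9)^i\varepsilon^{-2}\big(i+\log(1/\delta)\big)\Big)=O\big(N\varepsilon^{-2}\log(1/\delta)\big).\qquad∎$$

**Algorithm 1: ParamMix$(\kappa,\varepsilon,\delta)$**

1. Divide $\Theta$ into $\lceil\sqrt{dL\kappa}\,\rceil^d$ equal cells.
2. Apply median elimination to the cells, with accuracy $\varepsilon/2$ and failure probability $\delta/2$. The estimate for a cell $\Gamma$ is $\max_{\theta\in\Gamma}\hat u(\theta)$.
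3. On the surviving cell, compute a fresh $\hat u$ with accuracy $\varepsilon/4$ and failure probability $\delta/2$.
4. Return a maximiser of this $\hat u$.

**Theorem 4.** *Consider a target algorithm with $d$ stochastic parameters, any instance distribution, any metric, any cutoff time $\kappa$, and $\varepsilon,\delta\in(0,1/2]$. With probability at least $1-\delta$, ParamMix returns an $\varepsilon$-optimal configuration. Its budget is*

$$O\big(\kappa^{1+d/2}\varepsilon^{-2}\log(1/\delta)\big).$$

*A configurator that sees only utilities achieves the same guarantee with an additional factor $O(\varepsilon^{-d/2})$.*

*Proof.* Give a cell $\Gamma$ the value $\sup_\Gamma u$. By Lemma 2, the hypothesis of Lemma 3 holds with cost measured in runs. There are $O(\kappa^{d/2})$ cells, and each run costs at most $\kappa$. Step 2 loses at most $\varepsilon/2$, and Steps 3 and 4 lose at most another $\varepsilon/2$.

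For the second claim, use a grid of spacing $h$ with $dL\kappa h^2\le\varepsilon/2$ and $O((\kappa/\varepsilon)^{d/2})$ points. By Lemma 1, some grid point has utility at least $e^{-\varepsilon/2}\sup u\ge\sup u-\varepsilon/2$. Apply Lemma 3 to the grid points, using sample means. ∎

### 3.3 Choosing the Cutoff Time Automatically

Now consider a single instance. This also covers classes whose instances share the same runtime distributions, as in [5]. Let $T_\theta$ be the optimisation time of $\theta$. Restarting every $\kappa$ iterations gives the expected optimisation time [18]

$$\mathrm{ERT}(\theta,\kappa)=\frac{\mathrm E[\min(T_\theta,\kappa)]}{\Pr(T_\theta\le\kappa)} .$$

Let $T^*=\inf_{\theta,\kappa}\mathrm{ERT}(\theta,\kappa)$, which we assume is finite. Then $1\le T^*\le\inf_\theta\mathrm E[T_\theta]$.

**Theorem 5.** *Consider a target algorithm with $d$ stochastic parameters, a constant $\varepsilon>0$, and $\delta\in(0,1/2]$. There is a configurator that sees only capped optimisation times, does not know $T^*$, and has the following property on every single instance. With probability at least $1-\delta$, it stops within budget $O((T^*)^{1+d/2}\log(1/\delta))$ and returns $(\theta,\kappa)$ with $\mathrm{ERT}(\theta,\kappa)\le(1+\varepsilon)T^*$.*

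*Proof.* Let $\alpha>0$ be a constant that is sufficiently small in terms of $\varepsilon$. The constants in $O(\alpha)$ terms are absolute.

The configurator tries the guesses $t=1,2,4,\dots$. The *candidates* for $t$ are the pairs $(c,\kappa)$ in which $\kappa\le t/\alpha$ has the form $\lfloor(1+\alpha)^j\rfloor$ with $j\ge 0$, and $c$ lies on the coarsest regular grid with $dL\kappa h^2\le\alpha^2$. By a geometric sum, there are $O(t^{d/2})$ candidates.

*Claim: if $t\ge T^*/4$, then some candidate has ERT at most $(1+O(\alpha))T^*$.*

Start from a pair $(\theta,\kappa)$ with ERT at most $(1+\alpha)T^*$, and let $\kappa_1=\lfloor T^*/(8\alpha)\rfloor$. If $\kappa>\kappa_1$, then

$$\Pr(T_\theta>\kappa_1)\le\mathrm E[\min(T_\theta,\kappa)]/\kappa_1\le32\alpha .$$

In that case we replace $\kappa$ by $\kappa_1$, which costs a factor of at most $1/(1-32\alpha)$. Next we round $\kappa$ up to the required form. This costs a factor of at most $1+\alpha$ and leaves $\kappa\le T^*/(4\alpha)\le t/\alpha$.

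Write the resulting ERT as $\tau/q$, where $q=\Pr(T_\theta\le\kappa)$. Since $\tau\ge(1-q)\kappa$, we have $\kappa/q\le\kappa+\tau/q=O(T^*/\alpha)$.

Apply Lemma 1 to the success indicator and to $\kappa-\min(T,\kappa)$. The mixture of corners has success probability at least $e^{-\alpha^2}q$ and expected duration at most $\tau+\alpha^2\kappa$. The ratio of duration to success probability is at most

$$e^{\alpha^2}\big(\tau/q+\alpha^2\kappa/q\big)=(1+O(\alpha))T^* .$$

Some corner has a ratio no larger than that of the mixture. This proves the claim.

*Testing candidates.* To test $(c,\kappa)$, run it with restarts until it succeeds or $\lceil t/(\alpha\kappa)\rceil$ attempts have failed. A test lasts at most $2t/\alpha$ iterations. Let $v$ be its expected duration and $\pi$ its failure probability.

A failed test lasts at least $t/\alpha$ iterations, so $\pi\le\alpha v/t$. If $\pi<1$, summing over the attempts gives $v=(1-\pi)\,\mathrm{ERT}(c,\kappa)$. Hence

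$$v\le\mathrm{ERT}(c,\kappa)\ \text{ always},\qquad \mathrm{ERT}(c,\kappa)\le\frac{v}{1-3\alpha}\ \text{ if }v\le3t. \tag{1}$$

For guess $t$, use Lemma 3 to find a candidate whose $v$ is within $\alpha t$ of the minimum, with failure probability $\delta/6$. Re-estimate its $v$ to within $\alpha t$, with failure probability $\delta/(4t)$. Return it if this estimate is at most $2t$, and otherwise double $t$. By Hoeffding's inequality, the guess costs

$$O\big(t^{1+d/2}\log(1/\delta)+t\log(t/\delta)\big)=O\big(t^{1+d/2}\log(1/\delta)\big).$$

*Correctness.* With probability at least $1-\delta$, all re-estimates are accurate and median elimination succeeds for the at most three guesses in $[T^*/4,2T^*)$. Assume this happens.

By the claim and (1), the procedure stops no later than at the guess in $[T^*,2T^*)$. This gives the budget bound. When it stops we have $v\le(2+\alpha)t$, so (1) gives $T^*\le4t$. The claim therefore applies to the final guess, and $v\le(1+O(\alpha))T^*+\alpha t$. By (1) and $t<2T^*$, the returned pair has ERT at most $(1+O(\alpha))T^*$. ∎

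## 4 Arbitrary Configurators for the (1+1) EA and Gauge

Throughout this section $a,b,d$ are constants, $n$ is large, and

$$c_0n\le\kappa\le2^{n^{1/11}}. \tag{2}$$

We first choose a small constant $\beta>0$ and then a large constant $c_0$. Put

$$k=\lfloor n^{1/10}\rfloor,\qquad D=k^2,\qquad m=8\lfloor\beta n/8\rfloor,\qquad R=\lfloor\kappa/(c_0n)\rfloor .$$

Note that $Rn=\Theta(\kappa)$ and $\kappa=2^{o(k)}$.

### 4.1 The Function Class Gauge

The construction compares two parts of the bit string. A *clock* advances by one-bit flips, at a speed roughly proportional to $\chi_1$. A *sensor* in group $g$ must keep an even number of ones, so it changes at a speed roughly proportional to $\chi_g^2$. When the clock runs out, the state of the sensor reflects $\chi_g^2/\chi_1$.

The fitness function forces the algorithm to repeat this measurement $R$ times and add up the readings. The sums decide whether it meets an optimum early.

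**Fields.** We reserve disjoint *fields* of $m$ bits each. Group 1 contains a counter $C$, a key $K$, the clock $U$, and the *registers* $Y,Z,A_1,\dots,A_d$. Each group $g$ contains a sensor $V_g$. The fields fit if $\beta$ is small, and all other bits are ignored. We write $|U|$ for the number of ones in $U$, and likewise for other fields.

The counter and each register contain $D$ disjoint blocks of $\lfloor m/D\rfloor$ bits. The *word* of such a field is its string of $D$ block parities.

For $0\le z<2^k$, let $\mathrm{code}(z)$ be the $k$-digit binary expansion of $z$ with every digit repeated $k$ times. A register *holds* $z$ if its word is $\mathrm{code}(z)$. It is *valid* if it holds some number. Distinct codewords differ in at least $k$ places.

For the counter we use a long $k$-path [8, 24]. This is a sequence $P_0=0^D,P_1,\dots,P_\ell$ in $\{0,1\}^D$ with $\ell=k(2^k-1)$. The Hamming distance between $P_s$ and $P_{s'}$ equals $|s-s'|$ if $|s-s'|<k$, and is at least $k$ otherwise. A search point has *position* $s$ if the word of $C$ is $P_s$.

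**Instructions.** An instruction consists of a condition and a non-negative potential $\varphi$. Every instruction except Open has the additional condition $|K|\le m/4$.

| Instruction | Condition | Potential $\varphi$ |
|---|---|---|
| Open | all registers hold $0$ | $\max(0,\lvert K\rvert-m/4)$ |
| $W\leftarrow z$ | all registers other than $W$ are valid | Hamming distance from the word of $W$ to $\mathrm{code}(z\bmod2^k)$ |
| Reset$_g$ | all registers are valid | $\big\lvert\lvert U\rvert-m/4\big\rvert+\big\lvert\lvert V_g\rvert-m/4\big\rvert$ |
| Clock$_g$ | all registers are valid and $\lvert V_g\rvert$ is even | $\max(0,m/2-\lvert U\rvert)$ |
| Idle | all registers are valid | $0$ |

Here $W$ is a register. The expression $z$ involves only other registers or a sensor, and is evaluated at the search point in question.

**Algorithm 2: The program encoded by Gauge**

1. Open.
2. For $g=1,\dots,d$, repeat $R$ times: $\;Y\leftarrow0$; Reset$_g$; Clock$_g$; $Y\leftarrow|V_g|$; $Z\leftarrow A_g+Y$; $A_g\leftarrow Z$.
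3. Repeat $R$ times: Reset$_1$; Clock$_1$.
4. Repeat Idle until the path ends.

Step 3 leaves the sums $A_g$ unchanged. Its purpose is to make copying runs useless.

Unroll the loops and number the instructions from $0$. Instruction $i$ owns the *working position* $ik$ and the *checkpoint* $\{ik+1,\dots,ik+k-1\}$. A search point is *admissible* if it has a position, satisfies the condition of the instruction owning that position, and has $\varphi=0$ if the position lies in a checkpoint.

**Fitness.** We order the search points as follows.

- Admissible points are better than inadmissible ones.
- Admissible points are compared lexicographically by (position, $-\varphi$).
- Inadmissible points are compared lexicographically by $(\min(|K|,3m/8),-r)$. Here $r$ is the total number of ones in the words of the counter and the registers.

Let $f_\emptyset$ induce this order, including its ties. Give it the value $1$ on admissible points at position $\ell$, and values in $[0,2^{-n}]$ elsewhere.

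An *exit* is an admissible point owned by the first Idle instruction. Each exit has a *label* in $\{1,\dots,M\}$, determined by $(A_1,\dots,A_d)$ through a rule that we fix in Lemma 9. For $J\subseteq\{1,\dots,M\}$, we obtain $f_J$ from $f_\emptyset$ by raising all exits with a label in $J$ to fitness $1$. The class Gauge consists of the functions $f_J$.

### 4.2 Analysis of the (1+1) EA on Gauge

A function is *unimodal* if every non-optimal point has a strictly better Hamming neighbour. Call a point *fast* if it is admissible, is owned by Open, Reset or Clock, and has $\varphi>0$.

**Lemma 6.** *Every $f_J$ is unimodal. The probability of an improving one-bit mutation is $\Omega(1)$ at fast points and $\Omega(1/D)$ at all other non-optimal points.*

*Proof.* At a fast point, at least $m/4$ one-bit flips lower $\varphi$ and preserve the condition. At every other non-optimal point there is a block in which every one-bit flip improves:

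- An inadmissible point has a one in some word, because all-zero words are admissible. Removing this one improves the point.
- In an assignment with $\varphi>0$, any wrong digit of the word of $W$ can be corrected.
- If $\varphi=0$, the counter can advance by one position. Indeed, all registers are then valid and $|K|\le m/4$. Moreover, Clock$_g$ always follows Reset$_g$, which ends with the even value $|V_g|=m/4$.

Each specific one-bit mutation has probability $\Omega(1/n)$. ∎

An initialisation is *regular* if $|K|\ge3m/8$. A mutation is *regular* if it flips fewer than $k$ bits in each field. Whatever rates in $[a,b]^d$ are used, an iteration is irregular with probability at most

$$\xi:=e^{-\Omega(n)}+(2d+5)\,b^k/k!=2^{-\omega(k)}.$$

A *regular run* is a run in which each iteration is conditioned on being regular. Mutations of different fields remain independent, and Lemma 6 still applies. An ordinary run and a regular run can be coupled to agree for $\kappa$ iterations with probability at least $1-\kappa\xi$.

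**Lemma 7.** *Every sequence of regular iterations on $f_\emptyset$ executes the program faithfully. That is:*

1. *its first admissible point has position $0$;*
2. *it visits each checkpoint before evaluating any admissible point beyond it;*
3. *from the first admissible point on, a register changes its value only during an assignment to it.*

*Proof.* While the current point is inadmissible, selection maintains $|K|\ge3m/8$. The first admissible point therefore has $|K|>3m/8-k>m/4$. This is possible only at position $0$.

From then on, the position never decreases and changes by less than $k$ per iteration. So the interval of $k-1$ positions forming a checkpoint cannot be jumped over.

Finally, a register that is valid before and after a regular mutation holds the same number in both points. A register may be invalid only at the working position of an assignment to it. ∎

We call the value of $Y$ at the checkpoint of $Y\leftarrow|V_g|$ a *reading* of group $g$. By Lemma 7, after Step 2 the register $A_g$ holds the sum of the $R$ readings of group $g$. There is no overflow because $Rm<2^k$. The next lemma is proved in the appendix.

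**Lemma 8.** *Let $\beta$ be sufficiently small. In a regular run of the (1+1) EA$_\chi$ on $f_\emptyset$, the readings of group $g$ are independent and identically distributed. Their distribution depends on $\chi$ only through $\chi_1$ and $\chi_g$. Their variance is $O(n)$. Their mean $\rho_g(\chi)$ is continuous in $\chi$, and it increases by $\Omega(n)$ when $\chi_g$ is changed from $a$ to $b$ with the other coordinates fixed. These bounds are uniform in $\chi$.*

Each sum thus ranges over an interval of length $\Omega(\kappa)$ and fluctuates by only $O(\sqrt\kappa)$. This lets the function distinguish many configurations.

**Lemma 9.** *There are $M=\Theta(\kappa^{d/2})$ configurations $\chi^{(1)},\dots,\chi^{(M)}$, a labelling rule, and probability vectors $(q_j(\chi))_{j\le M}$ with the following properties.*

1. *For every $j$, we have $q_j(\chi^{(j)})\ge0.95$.*
2. *For every $\chi$ and $J$, the (1+1) EA$_\chi$ optimises $f_J$ within $\kappa$ iterations with probability $\sum_{j\in J}q_j(\chi)\pm2^{-\omega(k)}$.*

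*Proof.* Consider a regular run on $f_\emptyset$. By Lemma 8 and Chebyshev's inequality, there is a $\Lambda=\Theta(\sqrt\kappa)$ such that, for every $\chi$, the final sums satisfy

$$\Pr\big(|A_g-R\rho_g(\chi)|<\Lambda\text{ for all }g\big)\ge0.95 .$$

The function $R\rho_1$ depends only on $\chi_1$, is continuous, and has a range of length $\Omega(\kappa)$. By the intermediate value theorem, we can choose $\Theta(\sqrt\kappa)$ values of $\chi_1$ whose images are pairwise at least $2\Lambda$ apart. For each of them and each $g\ge2$, choose $\Theta(\sqrt\kappa)$ values of $\chi_g$ in the same way, using $R\rho_g$.

All combinations of these choices give $M=\Theta(\kappa^{d/2})$ configurations. Their mean vectors $R\rho(\chi^{(j)})$ are pairwise at distance at least $2\Lambda$ in the maximum norm. Label $(A_1,\dots,A_d)$ by the nearest mean vector, breaking ties in a fixed way. Let $q_j(\chi)$ be the probability that the regular run ends Step 2 with label $j$. The first claim follows.

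For the second claim we bound the time to reach an exit. There are $O(R)$ instructions before the exits. So a regular run can meet at most $O(Rn)$ fitness values at fast points, and $O(RD)$ other values, before its first exit.

If no exit is reached within $\kappa$ iterations, then at least $(\kappa-1)/2$ iterations are spent on one of these two kinds of points. By Lemma 6 and Chernoff bounds, that many iterations yield $\Omega(\kappa)$ or $\Omega(\kappa/D)$ improvements respectively, except with probability $e^{-\Omega(\kappa/D)}$. The first number exceeds the $O(Rn)$ available values when $c_0$ is large. The second exceeds $O(RD)$ because $D^2=o(n)$. Hence an exit is reached in time with probability $1-2^{-\omega(k)}$.

Runs on $f_J$ and $f_\emptyset$ agree until the first exit. By Lemma 7, all exits evaluated by a regular run have the same label. Position $\ell$ is out of reach because $k\kappa<\ell$. So, apart from the failure event above, the regular run succeeds exactly when its label lies in $J$. Passing to an ordinary run changes the probability by at most $\kappa\xi=2^{-\omega(k)}$. ∎

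In particular, a unimodal problem can have a parameter landscape that oscillates as often as the cutoff time permits.

**Corollary 10.** *Let $d=1$ and assume (2). There is a unimodal function for which the probability of success within $\kappa$ iterations, as a function of $\chi\in[a,b]$, alternates $\Omega(\sqrt\kappa)$ times between at least $0.9$ and at most $0.1$. No function has more than $O(\sqrt\kappa)$ such alternations.*

*Proof.* Sort the $\chi^{(j)}$ and let $J$ contain every second label. For the converse, Pinsker's inequality shows that the probability of any event of the first $\kappa$ iterations is $\sqrt{L\kappa/2}$-Lipschitz in the rescaled parameter. ∎

### 4.3 Lower Bounds for All Configurators

A configurator learns whether $j\in J$ only by evaluating an exit with label $j$. Each such discovery costs $\Omega(\kappa)$ iterations on average.

**Lemma 11.** *Suppose all instances belong to Gauge. For a configurator as in Section 2.3, let $Q$ count the pairs (drawn instance, label $j$) for which an exit with label $j$ is evaluated on that instance. Then $\mathrm E[Q]=O(\mathrm E[\mathcal B]/\kappa)$.*

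*Proof.* The expected number of irregular iterations is at most $\xi\,\mathrm E[\mathcal B]$. Instances on which one occurs therefore contribute at most $M\xi\,\mathrm E[\mathcal B]\le\mathrm E[\mathcal B]/\kappa$ pairs in expectation.

Take a counted pair on any other instance, and trace the ancestry of a corresponding exit back to an initialisation. Up to its first exit, this is a sequence of regular iterations on $f_\emptyset$. Afterwards it stays among points owned by Idle, where the registers cannot change.

By Lemma 7, the ancestry executes all of Step 3 while $(A_1,\dots,A_d)$ has label $j$. In doing so it raises $|U|$ from $m/4$ to at least $m/2$ on $R$ occasions, and so flips at least $Rm/4$ bits.

Different pairs use different iterations here, since their instances or the labels of their parent points differ. The expected total number of flipped bits is at most $b\,\mathrm E[\mathcal B]$. These instances thus contribute at most $4b\,\mathrm E[\mathcal B]/(Rm)=O(\mathrm E[\mathcal B]/\kappa)$ pairs in expectation. ∎

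**Theorem 12.** *Assume (2). Each unimodal function $f_{\{j\}}$ is optimised within $\kappa$ iterations with probability at least $0.9$ by the (1+1) EA with a suitable fixed configuration. If $j$ is chosen uniformly at random, then any configurator as in Section 2.3 with budget at most $B$ evaluates an optimum of $f_{\{j\}}$ with probability $O(B/\kappa^{1+d/2})$.*

*Proof.* The first claim follows from Lemma 9. For the second we may assume $B\le\kappa^{1+d/2}$.

Run the configurator on $f_\emptyset$ with the same randomness, for at most $B$ iterations. Success on $f_{\{j\}}$ requires this execution to evaluate an exit with label $j$ or an admissible point at position $\ell$.

Averaged over $j$, the first event has probability $\mathrm E[Q]/M=O(B/\kappa^{1+d/2})$ by Lemma 11. Since $kB<\ell$, the second event requires an irregular iteration. Its probability is at most $\xi B\le B/\kappa^{1+d/2}$. ∎

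This settles the dependence on the cutoff time for both metrics, and the dependence on $T^*$ in Theorem 5.

**Corollary 13.** *Assume (2), and run a configurator as in Section 2.3 with budget $o(\kappa^{1+d/2})$ on $f_{\{j\}}$ for a uniformly random $j$.*

1. *If it returns a configuration, then with probability $1-o(1)$ this is not $0.4$-optimal. This holds both for best fitness and for penalised runtime with $p\ge2$.*
2. *We have $T^*\le\kappa/0.9$. If it returns a configuration and a restart time, then for any given $r=o(\kappa^{d/2})$ their ERT exceeds $rT^*$ with probability $1-o(1)$.*

*Proof.* For the first claim, append one run of the returned configuration with cutoff time $\kappa$. By Theorem 12, its success probability is $o(1)$ in expectation. Its utility exceeds its success probability by at most $2^{-n}$, whereas the best utility is at least $0.45$. Now apply Markov's inequality.

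For the second claim, the pair $(\chi^{(j)},\kappa)$ shows that $T^*\le\kappa/0.9$. Append $\lceil 2r\kappa/0.9\rceil$ iterations of the returned restart strategy. Whenever its ERT is at most $rT^*$, this finds an optimum with probability at least $1/2$. The total budget is still $o(\kappa^{1+d/2})$, so Theorem 12 gives the claim. ∎

Finally, we match Theorem 4 in the accuracy and the confidence as well. We use Lemma 11 to transfer the bandit lower bound argument of [19].

**Theorem 14.** *Assume (2), $2^{-n^{1/11}}\le\varepsilon\le1/100$ and $0<\delta\le1/4$. Consider a configurator as in Section 2.3 for the (1+1) EA$_\chi$ under the best-fitness metric with cutoff time $\kappa$. Suppose that, for every distribution over unimodal functions with values in $[0,1]$, it returns an $\varepsilon$-optimal configuration with probability at least $1-\delta$. Then for some such distribution*

$$\mathrm E[\mathcal B]=\Omega\big(\kappa^{1+d/2}\varepsilon^{-2}\log(1/\delta)\big).$$

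*Proof.* For $\mu\in[0,1]^M$, draw an instance $f_J$ by putting each $j$ into $J$ independently with probability $\mu_j$. Non-optimal points have fitness at most $2^{-n}$. So Lemma 9 gives, for all $\chi$,

$$\Big|u(\chi)-\sum_j\mu_jq_j(\chi)\Big|\le\varepsilon/2 .$$

Let $\mu^{(1)}$ have first entry $1/2+10\varepsilon$ and all other entries $1/2$. For $j\ge2$, obtain $\mu^{(j)}$ from $\mu^{(1)}$ by raising entry $j$ to $1/2+20\varepsilon$. Let $\mathcal E$ be the event that the returned configuration has $q_1\ge3/4$.

Under $\mu^{(1)}$, the best utility is at least $1/2+9\varepsilon$. A configuration with $q_1<3/4$ has utility below $1/2+8\varepsilon$. Hence $\Pr(\mathcal E)\ge1-\delta$.

Under $\mu^{(j)}$, the best utility is at least $1/2+18.5\varepsilon$. A configuration with $q_1\ge3/4$ has utility at most $1/2+13\varepsilon$. Hence $\Pr(\mathcal E)\le\delta$.

We can simulate the configurator by deciding whether $j\in J$ for an instance only when an exit with label $j$ is first evaluated on it. The simulation is a bandit algorithm with Bernoulli arms of means $\mu_j$. It draws $Q_j$ samples from arm $j$, where $\sum_jQ_j=Q$.

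We use the change-of-measure inequality of [12, Lemma 1]. For an almost surely halting bandit algorithm, mean vectors $\mu,\mu'\in(0,1)^M$, and an event $\mathcal E$ determined when it halts, it states that

$$\sum_j\mathrm E_\mu[Q_j]\,\mathrm{kl}(\mu_j,\mu'_j)\ge\mathrm{kl}\big(\Pr\nolimits_\mu(\mathcal E),\Pr\nolimits_{\mu'}(\mathcal E)\big).$$

Taking $\mu=\mu^{(1)}$ and $\mu'=\mu^{(j)}$ gives

$$\mathrm E_{\mu^{(1)}}[Q_j]\ge\frac{\mathrm{kl}(1-\delta,\delta)}{\mathrm{kl}(1/2,\,1/2+20\varepsilon)}=\Omega\big(\varepsilon^{-2}\log(1/\delta)\big).$$

Sum over $j=2,\dots,M$ and apply Lemma 11. ∎

## 5 Conclusions

For a constant number of stochastic parameters, the cutoff time limits how hard a parameter landscape can be, whatever the problem class. A budget of order $\kappa^{1+d/2}\varepsilon^{-2}\log(1/\delta)$ suffices to approach the global optimum. Within the ranges of Theorem 14, this budget is also necessary for the (1+1) EA on unimodal functions. Each further parameter costs a factor of order $\sqrt\kappa$. On a single instance, choosing the restart time as well preserves the exponent, with $T^*$ in place of $\kappa$.

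The hidden constants grow at least exponentially with $d$ in our upper bounds. Parameters that act deterministically, such as a fixed neighbourhood size, are outside the model. The lower bounds use artificial functions, so they are compatible with the benign landscapes observed in practice [21]. They do show that unimodality of the problem cannot by itself explain those observations. It remains open which natural problem classes permit a smaller exponent, and what the exact dependence on $\varepsilon$ is when only utilities are observed.

## A Proof of Lemma 8

All probabilities refer to a regular run unless stated otherwise. An *accepted step* is an iteration whose offspring is kept, even if it equals its parent.

### A.1 The Readings Are Independent and Identically Distributed

Fix one repetition in Step 2, and consider the step that leaves the checkpoint of Reset$_g$. Before it, $|U|=|V_g|=m/4$ and $Y$ holds $0$. After it, $|U|<m/2$, so the step lands at the working position of Clock$_g$.

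The event that a given step does this is an intersection of conditions on separate fields. Conditional on it and on the past:

- the mutation of $U$ is an arbitrary regular one, with its usual distribution;
- the mutation of $V_g$ is an independent regular one, conditioned to flip an even number of bits;
- $Y$ still holds $0$.

From this step until the checkpoint of $Y\leftarrow|V_g|$ is reached, define the *state* to consist of $|U|$, $|V_g|$, the word of $Y$, and the position relative to the working position of Clock$_g$. By the above, the initial state is independent of the past.

During this period an offspring is accepted exactly when two conditions hold:

- a condition on the old and new states, which involves only $C,Y,U,V_g$ and is the same in every repetition;
- the other registers remain valid and $|K|\le m/4$.

The two conditions concern disjoint fields. Hence the second has no effect on the distribution of the new state conditional on acceptance.

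By the path property, advancing the counter by $r<k$ positions means changing the parities of exactly $r$ specified blocks. All blocks have equal size, so the probability of this depends only on $r$ and $\chi_1$.

The state observed at accepted steps is therefore a finite Markov chain. Its initial distribution and transition probabilities are the same in every repetition, whatever the past. They depend only on $\chi_1$ and $\chi_g$, and do so continuously. By Lemma 6, the chain reaches the checkpoint almost surely from every state. Its absorption probabilities thus solve a non-singular linear system and are continuous too.

This proves that the readings are independent and identically distributed, with a continuous mean that depends only on $\chi_1$ and $\chi_g$.

### A.2 The Clock

Let $\sigma=b\beta$, so that $mp_g\le\sigma$ for all $g$. We write $x\approx y$ if $x=(1\pm O(\sigma))y$ for large $n$, with an absolute implied constant. Other implied constants may depend on $\beta$.

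Fix the initial state, in which $|U|$ and $|V_g|$ are within $k$ of $m/4$. Let $N$ be the number of subsequent accepted steps until $|U|\ge w^*:=m/2-k$.

During these steps every offspring has $|U|<m/2$, so the counter cannot advance. Acceptance requires that $|U|$ does not decrease, that $|V_g|$ stays even, and conditions on other fields. So the accepted mutations of $V_g$ form an i.i.d. sequence independent of $N$.

Suppose $|U|=w$ with $m/4-k\le w<w^*$. For an unconditioned mutation of $U$:

- it is regular and does not decrease $|U|$ with probability in $[1-\sigma,1]$;
- it is regular and increases $|U|$ with probability in $[(1-\sigma)(m-w)p_1,\,(m-w)p_1]$;
- the expected positive part of the change is at most $(m-w)p_1$.

Let $\tau_w$ be the expected number of accepted steps needed to leave $w$, and let $G_w\ge1$ be the gain on leaving. Taking ratios of these bounds gives

$$\tau_w\approx\frac1{(m-w)p_1},\qquad \mathrm E[G_w]\le\frac1{1-\sigma}.$$

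Let $H(w)$ be the expectation of $N$ when starting from $w$, with $H(w)=0$ for $w\ge w^*$. Put $\Delta(w)=H(w)-H(w+1)$. For $w<w^*$, the identity $H(w)=\tau_w+\mathrm E[H(w+G_w)]$ gives

$$\Delta(w)=\tau_w-\sum_{i\ge1}\Pr(G_w>i)\,\Delta(w+i).$$

The coefficients sum to $\mathrm E[G_w]-1\le2\sigma$, so $\max_w|\Delta(w)|\le\max_w\tau_w/(1-2\sigma)$. All $\tau_w$ are within a factor $2/(1-\sigma)^2$ of each other. Hence $\Delta(w)\approx\tau_w$ for $w<w^*$. In particular $H$ is $O(1)$-Lipschitz, and

$$\bar N:=H(m/4)\approx\sum_{w=m/4}^{w^*-1}\frac1{(m-w)p_1}\approx\frac{\ln(3/2)}{p_1}.$$

Let $w_t$ be the value of $|U|$ after $t$ accepted steps. The process $t+H(w_t)$, stopped at $N$, is a martingale from $H(w_0)$ to $N$. Each increment is at most $1$ plus a constant times the number of flipped bits in absolute value. So the increments have conditional second moment $O(1)$, and $\mathrm{Var}(N)=O(\mathrm E[N])=O(n)$. Since $|H(w_0)-\bar N|=O(k)$, we obtain

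$$\mathrm E[(N-\bar N)^2]=O(n). \tag{3}$$

### A.3 The Sensor

Let $\nu$ be the expected number of bits of $V_g$ flipped in one of these accepted steps. With $F\sim\mathrm{Bin}(m,p_g)$,

$$\nu=\mathrm E[F\mid F\text{ even},\,F<k].$$

The conditioning event has probability in $[1-\sigma,1]$. The expectation of $F$ restricted to this event is at least $2\Pr(F=2)$ and at most $\mathrm E[F(F-1)]$. Therefore $\nu\approx(mp_g)^2$.

Let $X_t$ be the value of $m/2-|V_g|$ after $t$ steps of this i.i.d. sequence of mutations, and put $\lambda=1-2\nu/m$. By symmetry each bit flips with probability $\nu/m$. So the variables $X_{t+1}-\lambda X_t$ are martingale differences, and their variances are $O(1)$. This gives $\mathrm E[(X_t-\lambda^tX_0)^2]=O(t)$. As $N$ is independent of the sequence,

$$\mathrm E[(X_N-\lambda^NX_0)^2]=O(n).$$

The map $t\mapsto\lambda^tX_0$ is $O(1)$-Lipschitz for $t\ge0$, and $|X_0-m/4|\le k$. Together with (3), this yields

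$$\mathrm E\big[(X_N-\lambda^{\bar N}m/4)^2\big]=O(n). \tag{4}$$

### A.4 The Reading

After these $N$ steps, only $O(D)$ fitness values remain before the checkpoint of $Y\leftarrow|V_g|$. Each is left with probability $\Omega(1/D)$ per iteration, by Lemma 6. The remaining number of iterations therefore has second moment $O(D^4)$.

Each iteration changes $|V_g|$ by less than $k$. So the remaining change in $|V_g|$ has second moment $O(k^2D^4)=O(k^{10})=O(n)$. By (4), the reading $Y$ satisfies

$$\mathrm E[(Y-y)^2]=O(n),\qquad\text{where } y=\frac m2-\frac m4\,\lambda^{\bar N}.$$

The number $y$ does not depend on the initial state. Hence $\mathrm{Var}(Y)=O(n)$ and $\rho_g(\chi)=y\pm O(\sqrt n)$.

It remains to compare $\chi_g=a$ with $\chi_g=b$. We have

$$-\bar N\ln\lambda\approx\frac{\ln(3/2)}{p_1}\cdot2mp_g^2\approx2\ln(3/2)\,\beta\,\frac{\chi_g^2}{\chi_1}.$$

Changing $\chi_g$ from $a$ to $b$ multiplies $\chi_g^2/\chi_1$ by $b/a$ if $g=1$, and by $(b/a)^2$ otherwise. Choose $\beta$ so small that the factors $1\pm O(\sigma)$ alter this ratio by less than a factor $\sqrt{b/a}$. Then $-\bar N\ln\lambda$ stays between positive constants and increases by $\Omega(1)$. So $y$ increases by $\Omega(n)$, and so does $\rho_g$. All estimates were uniform in $\chi\in[a,b]^d$. ∎
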